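\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Continuous-Time Antipodal Swaps\\ beyond the Roundabout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The antipodal swap, in which robots on a circle or a sphere each travel to the opposite point, is a standard test for multi-robot planners. Its textbook solution is a roundabout. We ask how much avoiding collisions must add to the smoothness cost of a swap of $m$ robots with separation $\sigma$, and whether the roundabout comes close. For large teams it does not. On a ring filled to any fixed fraction below one, the optimal extra cost of the \emph{whole team} is $\Theta(1)$, independently of $m$, while every roundabout pays $\Omega(m)$. For evenly spread robots on a sphere, up to a constant fill, the optimal extra cost is $\Theta(m^{5/3}\sigma^2)$. In both cases it has the same order as the cost of keeping the robots apart at a single instant. For very small robots on a ring, the roundabout is asymptotically optimal in its route class, with extra cost $\Theta(m^3\sigma^2)$, but the class is wrong: a binary-digit construction in the integer Heisenberg group pays $O(m^{7/3}\sigma^2)$. In this last regime our lower bound is $\Omega(m^2\sigma^2)$, and the exponent remains open. The upper bounds come from explicit polynomial motions that are feasible at every instant, and all results hold for derivative costs of every order.
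\end{abstract}

\section{Introduction}
\label{sec:intro}

A multi-robot planner is tested hardest when all robots want the same place at the same time. The usual way to arrange this is to start them on a circle and send each to its antipode. This instance appears in air traffic management \citep{pallottino2002}, in reactive collision avoidance \citep{vandenberg2011}, and as the ring on which \citet{amiri2026} run their planner GlobMP. The classical way to resolve such a conflict is a roundabout \citep{tomlin1998}: all robots swerve to the same side and circle the centre together.

Existing theory does not say how good that answer is. Optimal motions are completely characterized for two robots, under squared velocity \citep{hu2003} and squared acceleration \citep{kamm2026}. Approximation algorithms for large teams control the whole objective up to a constant factor \citep{demaine2019}, which does not isolate the price of avoiding collisions. \citet{amiri2026} prove that descent from the best point of a fine grid approaches the global optimum. Their theorem does not describe that optimum, and their experiments start from heuristic seeds, such as one per route class.

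We take their continuous-time program and ask: \emph{what does the optimal swap of a large team cost, and is it a roundabout?} For unit vectors $v_1,\dots,v_m\in\R^n$, the program reads
\begin{equation}
\tag{$\mathrm S$}\label{eq:S}
\begin{alignedat}{3}
\inf_{\gamma_1,\dots,\gamma_m\in H^k}\quad
&\sum_{a=1}^m\int_0^1|\gamma_a^{(k)}(t)|^2\,dt && &\qquad&\text{smoothness}\\
\text{subject to}\quad
&|\gamma_a(t)-\gamma_b(t)|\ge\sigma, &\quad& t\in[0,1],\ a\ne b, &&\text{collision}\\
&\gamma_a(0)=-v_a,\quad \gamma_a(1)=v_a, && &&\text{swap}\\
&\gamma_a^{(j)}(0)=\gamma_a^{(j)}(1)=0, && 1\le j<k. &&\text{rest}
\end{alignedat}
\end{equation}
Here $H^k$ is the Sobolev space of curves $[0,1]\to\R^n$, and $\sigma$ is the robots' diameter. The orders $k=1,2,4$ penalize velocity, acceleration and snap. Without the collision constraint, all robots move along diameters and meet at the origin. The \emph{excess} of a motion is its cost minus the cost of this free motion.

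At time $1/2$ the robots must be pairwise $\sigma$ apart, so most of them are displaced by at least a constant times $m^{1/n}\sigma$. This \emph{packing bound} gives an excess of $\Omega(m^{1+2/n}\sigma^2)$. To match it, the robots must cross at nearly full speed, in all directions at once, while filling a constant fraction of a ball. Our contributions show that this is possible, and examine the regime in which we cannot achieve it.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.6em]
\item We determine the order of the optimal excess \emph{on a crowded ring}. A motion with many lanes, faster on the outside, matches the packing bound. It beats every roundabout by a factor of order $m$.
\item We determine the order of the optimal excess \emph{on a sphere}. For evenly spread robots, the packing bound is attained at every robot size up to a constant fraction of their spacing.
\item We show that for small robots on a ring \emph{the roundabout lies in the wrong route class}. Every motion in which all pairs make a half-turn in the same sense loses a factor of at least $cm^{2/3}$ to an arithmetic construction.
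\item We derive consequences for \emph{seeding and steering}. GlobMP with exact repair, started at a roundabout, never recovers the factor in C3. In the settings of C1 and C2 we also find the order of the least steering radius that repairs the straight-line proposal.
\end{enumerate}

\section{Polynomial formulation and explicit motions}
\label{sec:setup}

Let $\delta:=\min_{a\ne b}|v_a-v_b|$ be the \emph{spacing} and $f:=\sigma/\delta$ the \emph{fill}. We identify $\R^2$ with $\C$ and write $\ip{\cdot}{\cdot}$ for the real inner product. The \emph{regular ring} has $v_a=\exp(2\pi ia/m)$ and $\delta=2\sin(\pi/m)\in[4/m,2\pi/m]$.

The free motion is $s(t)v_a$, where $s$ is the polynomial of degree $2k-1$ with $s(0)=-1$, $s(1)=1$ and $s'$ proportional to $(t(1-t))^{k-1}$. Every motion with the boundary data of \eqref{eq:S} has the form $\gamma_a=sv_a+e_a$ with $e_a\in H_0^k$, meaning that $e_a,\dots,e_a^{(k-1)}$ vanish at both ends. Integrating by parts $k$ times gives $\int s^{(k)}e_a^{(k)}=0$, so the excess is
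\begin{equation}\label{eq:excess}
X(\gamma)=\sum_{a=1}^m\|e_a^{(k)}\|^2,
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm. We write $X^\star$ for its infimum over feasible motions. The price of a unit displacement at the middle time is
\begin{equation}\label{eq:kappa}
\kappa:=\min\{\|g^{(k)}\|^2:\ g\in H_0^k\text{ scalar},\ g(1/2)=1\}>0 .
\end{equation}
For example, $\kappa=4$ for $k=1$ and $\kappa=192$ for $k=2$.

\paragraph{Roundabouts.}
A planar motion is a \emph{roundabout} if $\gamma_a(t)=\psi(t)v_a$ for one complex function $\psi$. On the regular ring these are exactly the motions that keep the rotational symmetry of the instance. Feasibility means $|\psi|\ge f$. Since $s(1/2)=0$,
\begin{equation}\label{eq:round}
X(\gamma)\ge\kappa mf^2\qquad\text{for every feasible roundabout.}
\end{equation}
In any feasible planar motion, the vector $\gamma_a-\gamma_b$ turns through an odd multiple of $\pi$. These angles are constant on each \emph{route class}, that is, on each path component of the feasible set. We call a motion \emph{clockwise} if all of them equal $-\pi$. This covers the route class of every roundabout that makes a clockwise half-turn. The counterclockwise case is its mirror image.

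\paragraph{Lanes.}
Our first construction gives robot $a$, with $v_a=\exp(i\theta_a)$, its own lane $h_a$:
\begin{equation}\label{eq:lanes}
\gamma_a=\big(s+(s+i\beta)(1-s^2)h_a\big)v_a,\qquad
h_a=\varepsilon\Big(1+\Big\{\frac{K\theta_a}{2\pi}\Big\}\Big).
\end{equation}
Here $\{\cdot\}$ is the fractional part, and
\begin{equation}\label{eq:params}
\beta=\frac{1-f}{2},\qquad K=\big\lceil(\sigma\delta)^{-1/4}\big\rceil,\qquad \varepsilon=\frac{4\pi\sigma K}{\beta^2}.
\end{equation}
A larger $h_a$ means both a wider swerve and a higher speed at the centre. The common swerve separates robots that start far apart, and the difference between lanes separates neighbours.

\paragraph{Offsets.}
Our second construction keeps the velocities at the centre and shifts each robot by a vector $z_a\in\R^n$:
\begin{equation}\label{eq:offsets}
\gamma_a=s\,v_a+2\sigma(1-s^2)\,z_a .
\end{equation}
For a pair $a\ne b$, put $A=v_a-v_b$ and $B=z_a-z_b$. Split $B=B^\parallel+B^\perp$ into its parts parallel and orthogonal to $A$. The offsets are \emph{$\Lambda$-admissible} if every pair satisfies
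\begin{equation}\label{eq:adm}
|B^\perp|\ge1,\qquad |B^\parallel|\le\Lambda\big(|B^\perp|+|A|/\delta\big).
\end{equation}
The first inequality separates the pair in the middle of the motion. The second protects it near the ends, where the offsets fade out. We cut the circle into four patches, or the sphere into ten, find admissible offsets on each patch, and then translate the patches past one another.

Since $1-s^2$ vanishes to order $k$ at both ends, \eqref{eq:lanes} and \eqref{eq:offsets} meet the boundary conditions. Each is a single polynomial piece, of degree at most $6k-3$ and $4k-2$ respectively.

\section{Theory}
\label{sec:theory}

All proofs are in Appendix~\ref{app:proofs}. The letters $c$ and $C$ denote positive constants that depend only on $k$.

\begin{assumption}[problem data]\label{as:data}
We have $n\in\{2,3\}$, $k\ge1$ and $m\ge2$. The $v_a$ are distinct unit vectors, and $0<f<1$.
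\end{assumption}

\begin{assumption}[even spread]\label{as:spread}
For a fixed $c_*>0$, we have $\delta\ge c_*m^{-1/(n-1)}$.
\end{assumption}

The second assumption is used only to express the bounds in terms of $m$.

\begin{theorem}[excess of the antipodal swap]\label{thm:main}
There is an absolute constant $f_0>0$ such that the following hold under Assumption~\ref{as:data}.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}},leftmargin=2.4em]
\item $X^\star\ge c\,m^{1+2/n}\sigma^2$.
\item If $n=2$, the motion \eqref{eq:lanes} is feasible, and
\[
X^\star\le C(1-f)^{-4}\,m\,\sigma^{3/2}\delta^{-1/2}\le 2\pi C\,(1-f)^{-4}f^{3/2}.
\]
\item If $f\le f_0$, there are offsets with $|z_a|\le C\delta^{-2/3}$ for which \eqref{eq:offsets} is feasible. Hence
\[
X^\star\le C\,m\,\sigma^2\delta^{-4/3}.
\]
\item On the regular ring with $m\ge3$, every feasible clockwise motion has
\[
X(\gamma)\ge\kappa mf^2\big(1-C\sqrt\sigma/\delta^2\big).
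\]
For fixed $m$ and $\sigma\to0$, clockwise roundabouts attain $(1+o(1))\kappa mf^2$.
\end{enumerate}
\end{theorem}

Part (i) is the packing bound. Part (ii) rests on the fact that outward radial displacements never bring two points of a circle closer. Part (iv) sums the passing conditions of neighbours around the ring.

The proof of (iii) depends on the dimension. In space, a patch twists about its axis, and nearby robots are stacked along that axis. A planar arc has no axis to twist about. There, in a half-angle coordinate, $B^\perp$ becomes the expression $y-y'+xp'-x'p$, and we need many integer triples between which it never vanishes. We build $N^3$ such triples in a box of dimensions $N\times N\times O(N^2)$, one binary digit at a time. This accommodates order $N^3$ robots with offsets of order $N^2$. In both dimensions, a reflection argument keeps different patches apart.

\begin{corollary}\label{cor:main}
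Under Assumptions~\ref{as:data} and~\ref{as:spread}, the following hold. Implied constants may depend on $k$ and $c_*$.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}},leftmargin=2.4em]
\item In the plane, $X^\star=\Theta(1)$ for each fixed $f$, with constants that also depend on $f$. Every feasible roundabout has excess $\Omega(m)\,X^\star$.
\item In space, $X^\star=\Theta(m^{5/3}\sigma^2)$, uniformly over $0<f\le f_0$.
\item On the regular ring with $m\ge3$ and $\sigma\le c\,m^{-4}$, every feasible clockwise motion has excess at least $c\,m^{2/3}X^\star$. So does every iterate of GlobMP with exact repair started from such a motion, whatever the degree and the number of pieces.
\item Add the steering constraints $|\gamma_a(t)-s(t)v_a|\le\bar r$ for all $a$ and $t$. In the settings of \textup{(i)} and \textup{(ii)}, the infimum of the feasible radii $\bar r$ is $\Theta(m^{1/n}\sigma)$.
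\end{enumerate}
\end{corollary}

Part (iii) is consistent with the convergence theorem of \citet{amiri2026}, which starts from a grid search. It measures what is lost when the symmetric seed replaces that search.

For small robots, the problem reduces to one about straight lines, in which $k$ plays no role.

\begin{proposition}[small robots]\label{prop:limit}
Fix distinct unit vectors $v_1,\dots,v_m$. Then $X^\star/\sigma^2\to\kappa\Phi$ as $\sigma\to0$, where
\[
\Phi:=\min\Big\{\sum_a|z_a|^2:\ \dist\big(z_a-z_b,\ \R(v_a-v_b)\big)\ge1\text{ for all }a\ne b\Big\}.
\]
\end{proposition}

The constraint says that the points $z_a+\tau v_a$ stay one unit apart for all $\tau\in\R$.

\section{Examples}
\label{sec:examples}

Table~\ref{tab:orders} compares our bounds with two elementary constructions. One is the roundabout. The other is prioritized placement in Proposition~\ref{prop:limit}. Each earlier robot forbids a tube of radius one, so a ball of radius $O(m^{1/(n-1)})$ always has room for the next offset.

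\begin{table}[h]
\centering
\caption{Order of the total excess. The prioritized bound is for $\sigma\to0$.}
\label{tab:orders}
\medskip
\begin{tabular}{llll}
\toprule
Instance & Elementary construction & Our construction & Lower bound\\
\midrule
Regular ring, fixed fill & $m$ (roundabout) & $1$ & $1$\\
Evenly spread sphere, $f\le f_0$ & $m^2\sigma^2$ (prioritized) & $m^{5/3}\sigma^2$ & $m^{5/3}\sigma^2$\\
Regular ring, $\sigma\to0$ & $m^3\sigma^2$ (either) & $m^{7/3}\sigma^2$ & $m^2\sigma^2$\\
\bottomrule
\end{tabular}
\end{table}

Take minimum acceleration and a half-filled ring, so $k=2$ and $f=1/2$. The free motion costs $48m$. By \eqref{eq:round}, a roundabout adds at least $192m/4=48m$, so it at least doubles the cost. The lanes add $O(1)$, so their cost is $1+O(1/m)$ times the free cost. They have degree $9$, the degree used in the multi-robot suite of \citet{amiri2026}. Their positions and velocities differ from the free ones by $O(m^{-1/2})$. For large $m$ they therefore respect any fixed speed limit above the free peak speed.

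These are asymptotic statements, and we report no experiments. We have not optimized the constants. Those of Theorem~\ref{thm:main}(iii) are far too large to give an improvement for teams of a dozen robots.

\section{Conclusion}

On a crowded ring and on a sphere, keeping a swapping team apart for the whole motion costs only a constant factor more than keeping it apart at the middle instant. The roundabout misses the optimal excess by a power of the team size, both for crowded rings and for very small robots.

One regime is not settled. On a regular ring with small fill, our upper and lower bounds differ by a factor of order $\min\{m^{1/3},f^{-1/2}\}$. In the limit of Proposition~\ref{prop:limit} they give $cm^2\le\Phi\le Cm^{7/3}$. Our digit set has the largest possible order of size in its integer box (Appendix~\ref{app:digits}), so a better choice of digits cannot lower the exponent $7/3$.

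\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Addendum to Section~\ref{sec:intro}: related work}

\paragraph{Optimal coordinated motions.}
\citet{hu2003} classify planar motions by braids, derive optimality conditions for $k=1$, and solve the two-agent problem. \citet{kamm2026} solve the two-robot problem for $k=2$, and \citet{kirkpatrick2016} solve it for total length. Closest in spirit to our question, \citet{hu2005} show that the rigid rotation of a row of agents under formation constraints stops being optimal beyond an angle that shrinks with the team. We know of no earlier determination of how the optimal excess of \eqref{eq:S} grows with $m$.

\paragraph{Geometric ingredients.}
\citet{turpin2014} use a nonnegative inner product between relative starts and relative goals to separate straight paths. The lanes use an inequality of the same kind. The twist of a spherical patch is a version of the classical fibration of space by skew lines on nested hyperboloids \citep[see][]{ovsienko2013}.

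\paragraph{Arithmetic ingredients.}
The planar problem in Proposition~\ref{prop:limit} resembles the minimal distance problem for point--line pairs \citep{cohen2025}. There, \citet{logunov2025} beat the trivial construction by a power, \citet{hunter2026} improved on this with integer configurations, and \citet{pohoata2026} reached the sharp exponent. We borrow the idea of turning a nonzero integer into a real gap. The constraints differ: theirs compares a chord with the slope at one end, while ours, after a change of variables, compares it with the mean of the two slopes. Ours is therefore antisymmetric.

Our digit set alternates constrained and free digits, as \citet{ruzsa1984} does for sets without square differences. Its pattern modulo $2$ is the affine part of the classical ovoid of the symplectic quadrangle over $\mathbb F_2$ \citep{payne1984}. Sets that avoid horizontal directions in the real Heisenberg group, in the sense of a cone condition, are studied by \citet{antonelli2024}. The proofs below use none of these results.

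\section{Addendum to Section~\ref{sec:theory}: theory and proofs}
\label{app:proofs}

\subsection{Preliminaries and the packing bound}

The function $s$ is increasing, odd about $1/2$ and concave on $[1/2,1]$. Hence
\begin{equation}\label{eq:s}
2|t-1/2|\le|s(t)|\le1 .
\end{equation}
For $e\in H_0^k$, each $e^{(j)}$ with $j<k$ vanishes at $0$, so $\|e^{(j)}\|\le\|e^{(j+1)}\|$. The Cauchy--Schwarz inequality, and \eqref{eq:kappa} in each coordinate, give
\begin{equation}\label{eq:sob}
|e(t)|\le\|e^{(k)}\|,\qquad
|e(t)-e(t')|\le|t-t'|^{1/2}\|e^{(k)}\|,\qquad
\kappa|e(1/2)|^2\le\|e^{(k)}\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The points $\gamma_a(1/2)=e_a(1/2)$ are $\sigma$-separated. Number them by increasing norm. The first $j$ open balls of radius $\sigma/2$ around them are disjoint, and lie in the ball of radius $|e_j(1/2)|+\sigma/2$ around the origin. Comparing volumes,
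\begin{equation}\label{eq:pack}
|e_j(1/2)|\ge\tfrac\sigma2\big(j^{1/n}-1\big).
\end{equation}
By \eqref{eq:excess} and \eqref{eq:sob}, $X\ge\frac{\kappa\sigma^2}{4}\sum_{j\le m}(j^{1/n}-1)^2\ge c\,m^{1+2/n}\sigma^2$.
\end{proof}

\subsection{Lanes}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix a time and a pair $a\ne b$. Put $g_a=(1-s^2)h_a\ge0$, $A=v_a-v_b$ and $W=g_av_a-g_bv_b$. The relative position is
\[
D:=\gamma_a-\gamma_b=sA+(s+i\beta)W .
\]
Since $v_a$ and $v_b$ are unit vectors,
\begin{equation}\label{eq:AW}
\ip AW=\tfrac12(g_a+g_b)|A|^2\ge0,\qquad |W|^2=(g_a-g_b)^2+g_ag_b|A|^2 .
\end{equation}

\emph{Near the ends.} Suppose $|s|\ge1-\beta$. By \eqref{eq:AW}, the component of $D/(s+i\beta)$ along $A$ is at least $|A|s^2/(s^2+\beta^2)$. Therefore
\[
|D|\ge\frac{s^2|A|}{|s+i\beta|}\ge\frac{s^2\delta}{|s|+\beta}\ge(|s|-\beta)\delta\ge(1-2\beta)\delta=\sigma .
\]

\emph{In the middle.} Suppose $|s|\le1-\beta$. Then $1-s^2\ge\beta$, so $g_a,g_b\ge\beta\varepsilon$. Write $D=s(A+W)+i\beta W$, where $A+W\ne0$ by \eqref{eq:AW}. The component of $D$ along $i(A+W)$ gives
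\begin{equation}\label{eq:mid}
|D|\ge\beta\,\frac{|W|^2+\ip AW}{|A|+|W|}.
\end{equation}
Let $\theta\in(0,\pi]$ be the angle between $v_a$ and $v_b$, so that $2\theta/\pi\le|A|\le\theta$.

If $\theta\ge\pi/K$, then $|A|\ge2/K$. By \eqref{eq:AW}, $|W|\ge\beta\varepsilon|A|$ and $\ip AW\ge\beta\varepsilon|A|^2$. So the numerator in \eqref{eq:mid} is at least $\beta\varepsilon|A|(|W|+|A|)$, and
\[
|D|\ge\beta^2\varepsilon|A|\ge2\beta^2\varepsilon/K=8\pi\sigma .
\]

If $\theta<\pi/K$, the two fractional parts in \eqref{eq:lanes} differ by $\pm K\theta/2\pi$ modulo $1$, because $K$ is an integer. Since $K\theta/2\pi<1/2$, we get $|h_a-h_b|\ge\varepsilon K\theta/2\pi$. Hence $|W|\ge|g_a-g_b|\ge\nu|A|$, where by \eqref{eq:params}
\[
\nu:=\frac{\beta\varepsilon K}{2\pi}=\frac{2\sigma K^2}{\beta}\ge\frac{2\sqrt f}{\beta}.
\]
The quantity $|W|^2/(|A|+|W|)$ increases with $|W|$, so \eqref{eq:mid} yields
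\[
|D|\ge\frac{\beta\delta\nu^2}{1+\nu}\ge\frac{\beta\delta}{2}\min\{\nu,\nu^2\}\ge\delta\min\{\sqrt f,\,2f/\beta\}\ge\delta f=\sigma .
\]

\emph{Cost.} We have $e_a=(s+i\beta)(1-s^2)h_av_a$ with $h_a\le2\varepsilon$. Thus $\sup_t|e_a(t)|\le C\varepsilon$ and $X\le Cm\varepsilon^2$. Since $\sigma\delta\le4$, we have $K\le3(\sigma\delta)^{-1/4}$, and so
\begin{equation}\label{eq:eps}
\varepsilon^2\le C(1-f)^{-4}\sigma^{3/2}\delta^{-1/2}.
\end{equation}
Finally, $m\sigma^{3/2}\delta^{-1/2}=f^{3/2}m\delta$ and $m\delta\le2\pi$.
\end{proof}

\subsection{Offsets}

We first reduce Theorem~\ref{thm:main}(iii) to \eqref{eq:adm}. We then construct offsets on a spherical cap and on a circular arc, and finally join the patches.

\begin{lemma}[admissible offsets are feasible]\label{lem:feas}
If the offsets are $\Lambda$-admissible and $f\le1/(2+4\Lambda)$, then \eqref{eq:offsets} is feasible.
\end{lemma}

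\begin{proof}
The relative position of a pair is $D=sA+\lambda B$, with $\lambda=2\sigma(1-s^2)$. If $s^2\le1/2$, then $|D|\ge\lambda|B^\perp|\ge\sigma$. If $s^2\ge1/2$, then $\lambda\le\sigma$, and \eqref{eq:adm} gives
\begin{align*}
(1+\Lambda)|D|&\ge|D^\parallel|+\Lambda|D^\perp|
\ge|s||A|-\lambda|B^\parallel|+\Lambda\lambda|B^\perp|\\
&\ge|A|\big(\tfrac12-\Lambda f\big)\ge(1+\Lambda)f|A|\ge(1+\Lambda)\sigma .\qedhere
\end{align*}
\end{proof}

\subsubsection{A spherical cap}

\begin{lemma}[twist and stack]\label{lem:cap}
Let $u\in\R^3$ be a unit vector and $0<\delta\le2$. Every $\delta$-separated set of unit vectors with $\ip{u}{v_a}\ge1/2$ has $2$-admissible offsets $w_a$ with $|w_a|\le10(2/\delta)^{2/3}$.
\end{lemma}

\begin{proof}
Put $L=(2/\delta)^{2/3}\ge1$. A spherical cap of chordal radius $r\le2$ has area $\pi r^2$. So the number of our points within distance $1/L$ of a given one, itself included, is at most
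\[
\frac{(1/L+\delta/2)^2}{(\delta/2)^2}=(1+\sqrt L)^2\le4L .
\]
Greedy colouring gives integers $0\le j_a\le4L$ such that $j_a\ne j_b$ whenever $0<|v_a-v_b|\le1/L$. Set
\[
w_a=2\,(L\,u\times v_a+j_au).
\]
Then $|w_a|\le10L$.

Fix a pair, and let $\vartheta$ be the angle between $u$ and $A$. The nonzero vector $v_a+v_b$ makes an angle of at most $\pi/3$ with $u$ and is orthogonal to $A$. Hence $\sin\vartheta\ge1/2$. We have $B=2(L\,u\times A+(j_a-j_b)u)$, and $u\times A$ is orthogonal to both $u$ and $A$. Therefore
\[
|B^\perp|^2=4\sin^2\vartheta\,\big(L^2|A|^2+(j_a-j_b)^2\big)\ge L^2|A|^2+(j_a-j_b)^2\ge1 .
\]
Also $|B^\parallel|\le2|j_a-j_b|\le2|B^\perp|$.
\end{proof}

\subsubsection{A digit set in the Heisenberg group}
\label{app:digits}

For $P=(x,p,y)$ and $P'=(x',p',y')$ in $\Z^3$, define
\[
[P,P']:=y-y'+xp'-x'p .
\]

\begin{lemma}[digit set]\label{lem:digits}
For each $N\in\{1,2,4,\dots\}$ there is a set $\mathcal P_N\subset\{0,\dots,N-1\}^2\times\Z$ with the following properties. It has exactly $N$ points over each pair $(x,p)$. All its points have $|y|\le2N^2-N-1$. Distinct points $P,P'\in\mathcal P_N$ satisfy $[P,P']\ne0$.
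\end{lemma}

\begin{proof}
Give $\Z^3$ the group law
\[
(x,p,y)(x',p',y')=(x+x',\ p+p',\ y+y'+xp'-x'p).
\]
The last coordinate of $P^{-1}P'$ is $-[P,P']$, so $[GP,GP']=[P,P']$ for every $G$. The dilation $T(x,p,y)=(2x,2p,4y)$ satisfies $[TP,TP']=4[P,P']$. We use eight digits:
\begin{align*}
&(0,0,0),\ (0,0,2),\\
&(x_0,p_0,1),\ (x_0,p_0,3)\quad\text{for }(x_0,p_0)\in\{(1,0),(0,1),(1,1)\}.
\end{align*}
Two digits over different pairs $(x_0,p_0)$ have an odd bracket. Indeed, if one pair is $(0,0)$, the last coordinates have opposite parity and the determinant vanishes. Otherwise the last coordinates have equal parity and the determinant is $\pm1$.

Let $\mathcal P_1=\{(0,0,0)\}$. Let $\mathcal P_{2N}$ consist of the products
\[
G\cdot TP=\big(x_0+2x,\ p_0+2p,\ y_0+4y+2(x_0p-xp_0)\big),
\]
where $G=(x_0,p_0,y_0)$ is a digit and $P=(x,p,y)\in\mathcal P_N$. By induction, the last coordinate has absolute value at most
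\[
3+4(2N^2-N-1)+2(N-1)\le2(2N)^2-2N-1 .
\]
Now take $(G,P)\ne(G',P')$ and consider $[G\cdot TP,\ G'\cdot TP']$.
\begin{itemize}
\item If $G$ and $G'$ lie over different pairs, the bracket is congruent to $[G,G']$ modulo $2$, so it is odd.
\item If they are different digits over the same pair, they differ by the central element $(0,0,\pm2)$. The bracket is $4[P,P']\pm2$.
\item If $G=G'$, the bracket is $4[P,P']$, which is nonzero by induction.
\end{itemize}
In each case it is nonzero. In particular the products are distinct, and there are $2N$ of them over each pair in $\{0,\dots,2N-1\}^2$.
\end{proof}

The size $N^3$ is optimal in this box up to a factor of $5$. For points with the same $x$, the bracket is $(y-xp)-(y'-xp')$, and $y-xp$ takes at most $5N^2$ values.

\subsubsection{A circular arc}

The directions of the robots are prescribed, and there can be order $N^3$ of them, while $x$ takes only $N$ values. We therefore read $x$ and $p$ as the first two base-$N$ digits of a direction. This is a shear, so it preserves the determinant in the bracket. The remaining rounding error is smaller than the integer gap.

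\begin{lemma}[offsets on an arc]\label{lem:arc}
Let $0<\delta\le2$. Every $\delta$-separated set on a closed quarter of the unit circle has $648$-admissible offsets $w_a$ with $|w_a|\le75(16/\delta)^{2/3}$.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Rotate the arc to $|\theta|\le\pi/4$ and put $u=\tan(\theta/2)\in(-1/2,1/2)$. Then $v=(1+iu)/(1-iu)$. We seek offsets of the form
\[
w=\frac{3(\tau+i\eta)}{1-iu},\qquad\tau,\eta\in\R .
\]
Mark the data of a second robot with primes, and put $q=(1-iu)(1-iu')$, so that $1\le|q|\le5/4$. Direct expansion gives
\begin{equation}\label{eq:chart}
qA=2i(u-u'),\qquad qB=3(R+iI),
\end{equation}
where
\[
R=\tau-\tau'+\eta u'-\eta'u,\qquad I=\eta-\eta'-\tau u'+\tau'u .
\]
Thus $|B^\perp|=3|R|/|q|$ and $|B^\parallel|=3|I|/|q|$.

\emph{Construction.} Let $N$ be the least power of two with $N^3\ge2/\delta$, so that $N^3\le16/\delta$. By \eqref{eq:chart}, $|u-u'|\ge\delta/2\ge N^{-3}$. For each robot write
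\[
N^2(u+\tfrac12)=Nx+p+\tfrac12+r,\qquad x,p\in\{0,\dots,N-1\},\quad-\tfrac12\le r<\tfrac12 .
\]
A pair $(x,p)$ corresponds to a half-open interval of length $N^{-2}$, which contains at most $N$ robots. We can therefore assign distinct points $P=(x,p,y)\in\mathcal P_N$ to the robots, each over the robot's own pair.

Put $\bar p=p-N/2$ and $u_0=(N+1)/(2N^2)-1/2$. Then $|u_0|\le1/2$ and
\begin{equation}\label{eq:u}
u=\frac xN+\frac{\bar p}{N^2}+u_0+\frac r{N^2}.
\end{equation}
Define the layer $\ell=(x\bmod2)+2(p\bmod2)\in\{0,1,2,3\}$, and set
\[
\eta=-N\bar p,\qquad\tau=y+\tfrac12Nx-u_0\eta+7N^2\ell .
\]
Then $|\eta|\le N^2/2$ and $|\tau|\le24N^2$, so $|w|\le75N^2$.

\emph{The orthogonal part.} By \eqref{eq:u},
\[
\eta u'-\eta'u=xp'-x'p-\tfrac12N(x-x')+u_0(\eta-\eta')+\frac{\eta r'-\eta'r}{N^2}.
\]
Consequently
\[
R=[P,P']+7N^2(\ell-\ell')+\frac{\eta r'-\eta'r}{N^2},
\]
and the last term has absolute value at most $1/2$. Lemma~\ref{lem:digits} gives $1\le|[P,P']|\le5N^2$. Hence $|R|\ge1/2$ if $\ell=\ell'$, and $|R|\ge N^2$ if $\ell\ne\ell'$. In both cases $|B^\perp|\ge1$.

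\emph{The parallel part.} We claim that
\begin{equation}\label{eq:I}
|I|\le27\big(|R|+N^3|u-u'|\big).
\end{equation}
If $\ell\ne\ell'$, then $|I|\le25N^2\le25|R|$.

Suppose $\ell=\ell'$, so that $x-x'$ and $p-p'$ are even. If $x\ne x'$, then
\[
N^2|u-u'|\ge2N-(N-1)-1=N\ge|p-p'| .
\]
If $x=x'$ and $p\ne p'$, then $N^2|u-u'|\ge|p-p'|-1\ge|p-p'|/2$. In all cases,
\[
|\eta-\eta'|=N|p-p'|\le2N^3|u-u'| .
\]
The identity $\tau-\tau'=R-(\eta-\eta')u'+\eta'(u-u')$ now gives $|\tau-\tau'|\le|R|+2N^3|u-u'|$. Substituting both bounds into
\[
I=(\eta-\eta')-(\tau-\tau')u'+\tau'(u-u')
\]
proves \eqref{eq:I}. By \eqref{eq:chart} and \eqref{eq:I},
\[
|B^\parallel|\le27|B^\perp|+\tfrac{81}{2}N^3|A|\le648\big(|B^\perp|+|A|/\delta\big).\qedhere
\]
\end{proof}

\subsubsection{Joining the patches}

Translating two patches far apart does not by itself separate them. Their relative translation must also be transverse to every chord between them.

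\begin{lemma}[a cover with transverse translations]\label{lem:cover}
For $n\in\{2,3\}$ there are a finite closed cover $(\mathcal C_j)$ of the unit sphere in $\R^n$, vectors $Z_j$ with $|Z_j|\le1$, and an absolute constant $\alpha>0$ such that
\[
\dist\big(Z_j-Z_l,\ \R(v-v')\big)\ge\alpha
\qquad(j\ne l,\ v\in\mathcal C_j,\ v'\in\mathcal C_l,\ v\ne v').
\]
For $n=2$, each $\mathcal C_j$ is a quarter circle. For $n=3$, each lies in a cap $\{v:\ip uv\ge1/2\}$ with $|u|=1$.
\end{lemma}

\begin{proof}
For $d\ne0$, let $S_dv=v-2\ip dv\,d/|d|^2$ be the reflection along $d$. It suffices to find a cover and distinct vectors $Z_j$ with
\begin{equation}\label{eq:refl}
S_{Z_j-Z_l}(\mathcal C_j)\cap\mathcal C_l=\emptyset\qquad(j\ne l).
\end{equation}
To see this, consider the triples $(v,v',d)$ with $v\in\mathcal C_j$, $v'\in\mathcal C_l$, $|d|=1$ and $S_dv=v'$. They form a compact set. By \eqref{eq:refl}, the continuous function $\dist(Z_j-Z_l,\R d)$ is positive on it, hence bounded away from zero. Whenever $v\ne v'$, the set contains the triple with $d=(v-v')/|v-v'|$.

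Condition \eqref{eq:refl} is symmetric in $j$ and $l$. We will also use that, for distinct unit complex numbers $Z$ and $Z'$, the reflection $S_{Z-Z'}$ is $\zeta\mapsto ZZ'\bar\zeta$.

\emph{The circle.} For $j=0,\dots,3$, let $\mathcal C_j$ be the quarter circle centred at $\omega_j=i^j$, and let $Z_j=i\omega_j$. The reflection along $Z_j-Z_l$ sends $\omega_j$ to $-\omega_l$. It therefore sends $\mathcal C_j$ to $-\mathcal C_l$, which is disjoint from $\mathcal C_l$.

\emph{The sphere.} Write points of $\R^3$ as $(\zeta,h)\in\C\times\R$. Take the two caps $\mathcal C_\pm=\{\pm h\ge1/2\}$. For $j=0,\dots,7$, put $\omega_j=\exp(\pi ij/4)$. Let $\mathcal C_j$ be the sector of the band $|h|\le1/2$ in which $\zeta$ makes an angle of at most $\pi/8$ with $\omega_j$. This sector lies in the cap with axis $(\omega_j,0)$, since $(\sqrt3/2)\cos(\pi/8)>1/2$. Set
\[
Z_j=\big(\exp(\pi i/4)\,\omega_j,\ 0\big),\qquad Z_\pm=\pm\big(\tfrac15,\,-\tfrac1{20}\big).
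\]
There are three kinds of pairs.
\begin{itemize}
\item For two sectors, the reflection preserves $h$ and sends $\omega_j$ to $i\omega_l$. The image of $\mathcal C_j$ is $\mathcal C_l$ turned by a right angle, which is disjoint from $\mathcal C_l$.
\item For the two caps, the unit vector along $Z_+-Z_-$ has height $-1/\sqrt{17}$. The reflection changes the height of a unit vector by at most $2/\sqrt{17}<1$. It cannot carry a point of one cap into the other.
\item For a sector and a cap, $d=Z_j-Z_\pm$ has height $\pm1/20$. Every $v\in\mathcal C_j$ satisfies
\[
\ip dv\ge\tfrac{\sqrt3}{2}\cos\tfrac{3\pi}{8}-\tfrac14>0 .
\]
So the reflection strictly decreases $\pm h$, which was at most $1/2$. The image lies outside $\mathcal C_\pm$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Assign each robot $a$ to one patch $\mathcal C_{j(a)}$ that contains $v_a$. Lemmas~\ref{lem:cap} and~\ref{lem:arc} give offsets $w_a$ that are $648$-admissible within each patch and satisfy
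\[
|w_a|\le\rho:=75(16/\delta)^{2/3}.
\]
Put $z_a=(4\rho/\alpha)Z_{j(a)}+w_a$. Differences within a patch are unchanged. For robots in different patches, Lemma~\ref{lem:cover} gives
\[
|B^\perp|\ge4\rho-2\rho=2\rho\ge1,\qquad
|B|\le8\rho/\alpha+2\rho\le(4/\alpha+1)|B^\perp| .
\]
Thus the offsets are $\Lambda$-admissible for an absolute constant $\Lambda$, and $|z_a|\le C\delta^{-2/3}$. Lemma~\ref{lem:feas} applies with $f_0=1/(2+4\Lambda)$. Finally, $e_a=2\sigma(1-s^2)z_a$, so $X\le Cm\sigma^2\delta^{-4/3}$.
\end{proof}

\subsection{Small robots and the route class of the roundabout}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The feasible set defining $\Phi$ is closed, and it is nonempty by the offset construction. So the minimum is attained.

\emph{Upper bound.} Let $(z_a)$ be any point of that set, let $g$ attain \eqref{eq:kappa}, and fix $\lambda>1$. Consider
\begin{equation}\label{eq:recover}
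\gamma_a=s\,v_a+\lambda\sigma g\,z_a .
\end{equation}
On a fixed neighbourhood of $1/2$ we have $\lambda g\ge1$. There, the part of $\gamma_a-\gamma_b$ orthogonal to $A$ has norm at least $\sigma$. Outside this neighbourhood, $|s||A|$ is bounded away from zero and the second term of \eqref{eq:recover} is $O(\sigma)$. So the motion is feasible for small $\sigma$. Its excess is $\lambda^2\kappa\sigma^2\sum_a|z_a|^2$. Taking a minimizer and letting $\lambda\downarrow1$ gives $\limsup X^\star/\sigma^2\le\kappa\Phi$.

\emph{Lower bound.} By the upper bound, it suffices to consider feasible motions with $X=O(\sigma^2)$; constants here may depend on the $v_a$. For each pair, $\ip{\gamma_a-\gamma_b}{A}$ changes sign, so it vanishes at some time $t$. By \eqref{eq:s} and \eqref{eq:sob}, $|t-1/2|=O(\sigma)$. At that time $\gamma_a-\gamma_b=(e_a-e_b)^\perp$, and this vector has norm at least $\sigma$. By \eqref{eq:sob} again,
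\[
|(e_a-e_b)^\perp(1/2)|\ge\sigma-O(\sigma^{3/2}).
\]
The definition of $\Phi$ now gives
\[
X\ge\kappa\sum_a|e_a(1/2)|^2\ge\kappa\Phi\sigma^2\big(1-O(\sqrt\sigma)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Take indices modulo $m$. Put
\[
A_a=v_{a+1}-v_a,\qquad d_a=e_{a+1}-e_a,\qquad E_a=\|d_a^{(k)}\|,\qquad\xi=\sqrt{X/m}.
\]
The vector $\gamma_{a+1}-\gamma_a=sA_a+d_a$ starts at $-A_a$ and turns through $-\pi$. At some time $t_a$ it is therefore a positive multiple of $iA_a$. Taking its two components, and using $|A_a|=\delta$, we get
\[
|s(t_a)|\,\delta\le E_a,\qquad\ip{d_a(t_a)}{iA_a}\ge\sigma\delta .
\]
By \eqref{eq:s}, $|t_a-1/2|\le E_a/(2\delta)$. Then \eqref{eq:sob} gives
\begin{equation}\label{eq:pass}
\delta^{-1}\ip{d_a(1/2)}{iA_a}\ge\sigma-E_a^{3/2}(2\delta)^{-1/2}.
\end{equation}
On the regular ring, $A_{a-1}-A_a=\delta^2v_a$. Summation by parts and the Cauchy--Schwarz inequality yield
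\[
\sum_a\ip{d_a(1/2)}{iA_a}=\delta^2\sum_a\ip{e_a(1/2)}{iv_a}\le\delta^2m\,\xi/\sqrt\kappa .
\]
Also $\sum_aE_a^2\le4X$, so $\sum_aE_a^{3/2}\le m(2\xi)^{3/2}$. Summing \eqref{eq:pass} and dividing by $m\delta$, we obtain
\[
f\le\xi/\sqrt\kappa+2(\xi/\delta)^{3/2}.
\]
If $\xi\ge\sqrt\kappa f$, the claimed bound holds. Otherwise the last term is at most $\chi f$, where $\chi=2\kappa^{3/4}\sqrt\sigma/\delta^2$. Then $\xi\ge\sqrt\kappa f(1-\chi)$, which implies $X\ge\kappa mf^2(1-2\chi)$.

For the last assertion, use $z_a=iv_a/\delta$ in \eqref{eq:recover}. These offsets have $|B^\perp|=|A|/\delta\ge1$. The motion is the roundabout with $\psi=s+i\lambda fg$. This curve meets the imaginary axis only at $t=1/2$, above the origin, so the motion is clockwise. Its excess is $\lambda^2\kappa mf^2$, and $\lambda>1$ is arbitrary.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

(i) Assumption~\ref{as:spread} gives $m\sigma\ge c_*f$. By Theorem~\ref{thm:main}(i) and (ii),
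\[
c\,c_*^2f^2\le X^\star\le C(1-f)^{-4}f^{3/2}.
\]
Comparison with \eqref{eq:round} gives the claim about roundabouts.

(ii) For $n=3$, Assumption~\ref{as:spread} gives $\delta^{-4/3}\le c_*^{-4/3}m^{2/3}$. So the bounds in Theorem~\ref{thm:main}(i) and (iii) have the same order.

(iii) Since $\delta\ge4/m$, a small enough constant in $\sigma\le cm^{-4}$ ensures that $f\le f_0$ and that the last factor in Theorem~\ref{thm:main}(iv) is at least $1/2$. Every feasible clockwise motion then has
\[
X\ge\tfrac12\kappa m\sigma^2\delta^{-2}\ge c\,\delta^{-2/3}X^\star\ge c\,m^{2/3}X^\star,
\]
where the second inequality is Theorem~\ref{thm:main}(iii).

With exact repair, GlobMP chooses its next iterate from the set obtained by linearizing each squared distance at the current iterate \citep[Section~2]{amiri2026}. This set is convex and contains the current iterate. It consists of feasible motions, because a convex function lies above its linearization. So consecutive iterates are joined by a feasible segment, and all iterates lie in the route class of the start.

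(iv) By \eqref{eq:pack}, every feasible radius satisfies $\bar r\ge\frac\sigma2(m^{1/n}-1)$. In the plane at fixed fill, \eqref{eq:eps} shows that the lanes stay within $O(\sigma\delta^{-1/2})=O(m^{1/2}\sigma)$ of the free motion. In space, the motion \eqref{eq:offsets} stays within $O(\sigma\delta^{-2/3})=O(m^{1/3}\sigma)$ of it. \qed

\end{document}
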